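# The Privacy Cost of Sampling Without Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretized Langevin dynamics is a composition of Gaussian mechanisms, so it can publish every iterate and remain differentially private. For smooth, strongly convex $f$ on $\mathbb R^d$ and accuracy $\varepsilon$, its Rényi privacy bound is then larger than that of one sample from $e^{-f}$ by a factor of order $\Lambda=\ln(d/\varepsilon)$, the mixing time. We ask whether any sampler without hidden state can avoid this factor. Among samplers that add Gaussian noise to gradients, Langevin dynamics is optimal up to a constant, even against unlimited queries and computation. With arbitrary mechanisms in place of Gaussian noise, a factor $\Lambda^{1-o(1)}$ is still necessary. In fixed dimension and at small sensitivity, the optimal factor is $\Theta(\Lambda/\ln\Lambda)$, so a non-Gaussian sampler does beat Langevin dynamics. We also obtain a lower bound of $\Omega(\sigma^2\ln(d/\varepsilon))$ queries for sampling from gradients with noise $N(0,\sigma^2I_d)$, which is tight for large $\sigma$.

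## 1 Introduction

Many private algorithms release a sample from $R_f\propto e^{-f}$, where $f$ depends on the data [MT07]. Suppose that $f$ is 1-strongly convex and that changing one record moves $\nabla f$ by at most $G$ at every point. The sample is then as private as one use of the Gaussian mechanism: adjacent inputs satisfy $D_\alpha(R_f\|R_{f'})\le\alpha G^2/2$ for all $\alpha>1$ [GLL22].

Ganesh and Talwar [GT20] implement such mechanisms by discretized Langevin dynamics, which can be written as
$$x_{i+1}=x_i-\eta Y_i,\qquad Y_i\sim N\big(\nabla f(x_i),\tfrac2\eta I_d\big).\tag{1}$$
They treat the chain as an adaptive composition of Gaussian mechanisms and use this view to show that its last iterate is close to $R_f$ in Rényi divergence. Privacy of the last iterate follows.

The same view gives a second guarantee directly. By composition, the whole trajectory up to continuous time $\tau$ has divergence at most $(\tau/2)\cdot\alpha G^2/2$ on adjacent inputs. This guarantee survives when iterates are checkpointed, broadcast to data holders, or read by an intruder. It is weaker by the factor $\tau/2$, and mixing takes time of order $\ln(d/\varepsilon)$.

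Is this factor a defect of Langevin dynamics, or must every sampler with a public trajectory pay it? A competing sampler could use momentum, tempering, rejection steps, anisotropic noise, or a huge number of very noisy queries. The usual comparison of two inputs gives only a constant lower bound. We show that the factor cannot be removed, and we determine its order for Gaussian noise in every dimension and for general mechanisms in fixed dimension.

### 1.1 On Hidden State

We call a sampler *transparent* if it remembers nothing that it has not published. In each round it chooses a point from the public record, passes the gradient there through a randomized mechanism, and publishes the result. This is an oracle version of pan-privacy under continual intrusion [DNPRY10]. The *overhead* of the sampler is the factor by which the privacy bound for its whole record exceeds $\alpha G^2/2$. We measure the true Rényi divergence of the record, so better privacy accounting cannot evade our lower bounds.

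With hidden state there is no such loss. For small step sizes, the last iterate of (1) satisfies the bound $\alpha G^2/2$ at all times [BSA24]. Our results therefore separate the two models on the same sampling task.

### 1.2 Other Related Work

Privacy of Langevin trajectories is studied in [WFS15, GTU22, BJRD25]. Work on hidden iterates [FMTT18, CYS21, AT22, YS22, BSA24] shows that particular algorithms are more private than composition suggests. It does not rule out a different algorithm that does as well with public iterates. We know of no earlier lower bound of that kind for sampling from $e^{-f}$.

The closest lower bounds concern stochastic gradients. For well-conditioned targets and noise of variance $\sigma^2$ per direction, the argument of Chatterji, Bartlett and Long [CBL22] gives $\Omega(\sigma^2)$ queries. Chen, Chewi, Daskalakis and Rakhlin [CCDR26] prove $\Omega(\sigma\sqrt{\ln(\sigma/\varepsilon)})$ for a worst-case sub-Gaussian oracle, and give upper bounds polylogarithmic in $1/\varepsilon$. Their stronger lower bounds use heavier tails. Bounds on the number of exact queries [CDLLN23, ZS26] do not constrain overhead, since a query can be made arbitrarily cheap in privacy.

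Several of our tools have precedents. Alternating averages are the moment-matching method of functional estimation [LNS99]. Nacu and Peres [NP05] showed that fast Bernoulli factories force analyticity. The product structure of transcripts comes from communication complexity and was applied to privacy in [MMPRTV10]. Our algorithm uses the inversion of randomized response [War65] and series estimators of the kind used in exact simulation [BR05, CCDR26].

### 1.3 Results and Techniques

| Each round releases | Optimal overhead | Conditions |
|---|---|---|
| the gradient plus Gaussian noise | $\Theta(\Lambda)$ (Thm 1) | $G\le1$ |
| any randomized function of the gradient | $\Omega(\Lambda/\ln\Lambda)$ (Thm 2a) | $G\le\Lambda^{-2}$ |
| any randomized function of the gradient | $O(\Lambda/\ln\Lambda)$ (Thm 3) | $d$ fixed |
| any randomized function of the value and gradient | $\Omega(\Lambda/\ln^7\Lambda)$ (Thm 2b) | $G\le1$, $d\ge\log_2\Lambda$ |

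*Figure 1: Summary of results for a fixed smoothness constant, with $\Lambda=\ln(d/\varepsilon)$.*

Let $\mathcal F_{d,L}$ be the set of 1-strongly convex, $L$-smooth functions on $\mathbb R^d$ with $f(0)=0$ and $\nabla f(0)=0$. A sampler is *$\varepsilon$-accurate* if its output is within total variation $\varepsilon$ of $R_f$ for every $f\in\mathcal F_{d,L}$. Throughout, $L\ge2$, $\varepsilon\le1/2$, and $\Lambda=\ln(d/\varepsilon)$ exceeds a sufficiently large absolute constant. Constants in the lower bounds are absolute. Section 2 gives the formal definitions.

**Theorem 1.** *Every $\varepsilon$-accurate Gaussian transparent sampler has overhead $\Omega(\Lambda)$ at every sensitivity $G\le1$. Discretized Langevin dynamics achieves overhead at most $\frac12\ln(d\ln L/\varepsilon^2)+1$.*

The upper bound follows at once from known results. The contribution is the lower bound, most of which survives when the mechanisms are arbitrary.

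**Theorem 2.** *Suppose that an $\varepsilon$-accurate transparent sampler has overhead $T$ at sensitivity $G$.*

*(a) If $G\le\Lambda^{-2}$, then $T=\Omega(\Lambda/\ln\Lambda)$.*

*(b) If $G\le1$ and $d\ge\log_2\Lambda$, then $T=\Omega(\Lambda/\ln^7\Lambda)$. This holds even if each round also sees the value of $f$ at its query point.*

The loss of $\ln\Lambda$ in part (a) is necessary.

**Theorem 3.** *There is an $\varepsilon$-accurate transparent sampler with overhead at most $C_{d,L}\,\Lambda/\ln\Lambda$ at every sensitivity, where $C_{d,L}$ depends only on $d$ and $L$.*

Theorem 1 also has a consequence that does not mention privacy.

**Corollary 4.** *An $\varepsilon$-accurate algorithm with access only to the oracle $x\mapsto\nabla f(x)+N(0,\sigma^2I_d)$ makes $\Omega(\sigma^2\ln(d/\varepsilon))$ queries in the worst case. For $\varepsilon\le1/4$ and large $d$, it makes $\Omega(\sigma^2\ln d)$ queries in expectation on some input. For fixed $L$, the first bound is tight when $\sigma^2\ge16dL^2/\varepsilon^2$.*

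Each lower bound uses a family of potentials indexed by $n$ bits. We ask how strongly an observation correlates with the parity of those bits. A true sample has noticeable correlation, because its density is divided by a normalizing constant that depends on all of the bits.

A transcript has no such normalization. Its likelihood ratio is a product over rounds. For Gaussian noise, this product is an entire function of the strength of a perturbation. For general mechanisms, it splits over disjoint regions of space. In both cases, Rényi privacy makes the correlation much smaller than that of a true sample once $n$ is large enough compared with the overhead. The gap gives the dependence on $\varepsilon$, and repeating the family on many coordinates gives the dependence on $d$.

For Theorem 3, we expand the inverse normalizing constant around a rough estimate of $f$. A private estimate must sometimes be badly wrong. We cancel the effect of those failures exactly, using weights that are allowed to be negative.

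Section 3 gives the reduction to parities. Sections 4, 5 and 6 prove the three theorems. The calculations for the hard families are deferred to Section 7, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Transparent Samplers

**Definition 5.** A *transparent sampler* produces messages $Y_1,Y_2,\dots$ in standard Borel spaces. In round $t$, the query $x_t$ is a function of $Y_{<t}$, and
$$Y_t\sim K_t(\,\cdot\mid Y_{<t},\nabla f(x_t))$$
for a kernel $K_t$ that does not depend on $f$. A round that ignores the gradient supplies public coins. The sampler halts at a stopping time that is almost surely finite for every $f$, and its output is a function of the transcript.

The sampler is *Gaussian* if every round either supplies public coins or releases $N(\nabla f(x_t),\Sigma_t)$, where $\Sigma_t\succ0$ is a function of $Y_{<t}$.

Both the overdamped and the underdamped discretizations in [GT20] are Gaussian transparent samplers. We write $M_f$ for the law of the transcript, and put $\operatorname{dist}(f,f')=\sup_x\|\nabla f(x)-\nabla f'(x)\|$.

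**Definition 6.** A sampler has *overhead $T$ at sensitivity $G>0$* if $D_\alpha(M_f\|M_{f'})\le T\alpha G^2/2$ for all $\alpha>1$ and all $f,f'\in\mathcal F_{d,L}$ with $\operatorname{dist}(f,f')\le G$.

In the language of [BS16], the transcript is $(TG^2/2)$-zero-concentrated differentially private.

### 2.2 Rényi Divergence

Recall that $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\mathbb E_\nu(d\mu/d\nu)^\alpha$. We say that a round has *price* $s$ if, given the past, its message laws under any two possible gradients $v,v'$ have $\alpha$-divergence at most $s\alpha\|v-v'\|^2/2$ for all $\alpha>1$.

**Fact 7** ([BS16]). *A Gaussian round with covariance $\sigma^2I_d$ has price $\sigma^{-2}$. A discrete round whose log-probabilities are $\lambda$-Lipschitz in the gradient has price $\lambda^2$.*

**Fact 8** (Fully adaptive composition [FZ21]). *If each price is determined by the past and the prices always sum to at most $T$, then the sampler has overhead $T$ at every sensitivity.*

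**Fact 9** (Group privacy [BS16]). *If consecutive members of $\mu_0,\dots,\mu_j$ have $\alpha$-divergence at most $\alpha\rho$ in both directions for all $\alpha>1$, then $D_\alpha(\mu_0\|\mu_j)\le\alpha j^2\rho$ for all $\alpha>1$.*

**Fact 10** ([VW19]). *For $f\in\mathcal F_{d,L}$ and $\eta\le1/(4L^2)$, the law $P_k$ of (1) after $k$ steps from $N(0,I_d/L)$ satisfies*
$$\mathrm{KL}(P_k\|R_f)\le e^{-\eta k}\,\tfrac d2\ln L+8\eta dL^2.$$

The lower bounds use privacy only through the following lemma.

**Lemma 11.** *Suppose that a sampler has overhead $T$ at sensitivity $G$, that $\Delta\ge G$, and that $\operatorname{dist}(f,f')\le\Delta$. Then $M_f$ and $M_{f'}$ are mutually absolutely continuous, and $\ell=dM_{f'}/dM_f$ satisfies*
$$\mathbb E_f\,\ell^{p}\le e^{4p^2T\Delta^2},\qquad\mathbb E_f\,\ell^{-p}\le e^{4p^2T\Delta^2}\qquad\text{for all }p\ge1.$$

*Proof.* The set $\mathcal F_{d,L}$ is convex. Split the segment from $f$ to $f'$ into $\lceil\Delta/G\rceil\le2\Delta/G$ equal pieces. Fact 9 bounds the $\alpha$-divergence in both directions by $2\alpha T\Delta^2$. The logarithms of the two moments are $(p-1)D_p(M_{f'}\|M_f)$ and $pD_{p+1}(M_f\|M_{f'})$. ∎

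## 3 From Parities to Lower Bounds

For $b\in\{0,1\}^n$, let $|b|$ be its weight and let $\chi(b)=(-1)^{|b|}$. Expectations over $b$ are uniform. A *gadget* consists of functions $g_b\in\mathcal F_{k,2}$, where $k\le d$, and a set $A\subseteq\mathbb R^k$. Its *signal* is
$$\beta=\big|\mathbb E_b\,\chi(b)R_{g_b}(A)\big|.$$

Let $m=\lfloor d/k\rfloor$. Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^m\in\mathbb R^k$ and a remainder $x^0$. For strings $\mathbf b=(b^1,\dots,b^m)$, define
$$f_{\mathbf b}(x)=\sum_{i=1}^mg_{b^i}(x^i)+\tfrac12\|x^0\|^2\in\mathcal F_{d,2}.$$

Fix a sampler of finite overhead, a block $i$, and all strings other than $b^i$. Let $\mathbb E_0$ denote expectation over the transcript when $b^i=0$, and let $\ell_b$ be the likelihood ratio of $b^i=b$ against $b^i=0$. In our gadgets all distances are finite, so this ratio exists by Lemma 11. The *leakage* is
$$\gamma=\max\ \mathbb E_0\big|\mathbb E_b\,\chi(b)\ell_b\big|,$$
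where the maximum is over $i$ and the other strings.

**Lemma 12.** *If the sampler is $\varepsilon$-accurate, $\beta>0$ and $\gamma\le\beta/16$, then $\Lambda\le\ln(128k)+3\ln(1/\beta)$.*

*Proof.* Draw $\mathbf b$ uniformly and run the sampler on $f_{\mathbf b}$, with output $X$. If $\phi\in[-1,1]$ is any function of the transcript and the strings other than $b^i$, then a change of measure gives
$$|\mathbb E\,\chi(b^i)\phi|\le\gamma.\tag{2}$$
Taking $\phi=\mathbf 1_A(X^i)$ and using accuracy, we get $\beta\le\gamma+\varepsilon$. Hence $\varepsilon\ge\beta/2$.

To bound $m$, consider
$$S=\frac1m\sum_{i=1}^m\chi(b^i)\mathbf 1_A(X^i).$$
If $X$ were drawn from $R_{f_{\mathbf b}}$, the summands would be independent with a common mean of absolute value $\beta$. Chebyshev's inequality would give $\Pr[|S|\ge\beta/2]\ge1-4/(m\beta^2)$.

For the sampler, let $\psi(s)$ be $2s/\beta$ clipped to $[-1,1]$, and let $S_i$ be $S$ with its $i$th term deleted. Then $|\psi(S)-\psi(S_i)|\le2/(m\beta)$. Apply (2) with $\phi=\mathbf 1_A(X^i)\psi(S_i)$ and average over $i$ to get
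$$\mathbb E[S\psi(S)]\le\gamma+\frac2{m\beta}.$$
The variable $S\psi(S)$ is nonnegative, and it is at least $\beta/2$ when $|S|\ge\beta/2$. Therefore $\Pr[|S|\ge\beta/2]\le\frac18+4/(m\beta^2)$.

The two probabilities differ by at most $\varepsilon\le1/2$, which forces $m\le32/\beta^2$. Since $d\le2km$, we conclude that $d/\varepsilon\le128k/\beta^3$. ∎

Two of our gadgets are one-dimensional, with $A=(-\infty,0)$ and potentials of the form
$$g_{s,\varphi}(x)=\begin{cases}\pi x^2/(4s^2),&x<0,\\ \frac34x^2-\varphi(x),&x\ge0.\end{cases}\tag{3}$$
Here $s\in[1,5/4]$, $\varphi(0)=\varphi'(0)=0$, and $\varphi'$ is $\frac12$-Lipschitz. These conditions put $g_{s,\varphi}$ in $\mathcal F_{1,2}$.

## 4 Samplers with Gaussian Noise

For Gaussian samplers, it is enough to vary the strength of a single perturbation. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(x)=\min(x/2,1)$.

**Lemma 13.** *There is an absolute $c_1\in(0,1)$ such that, for every $n\ge1$, some $s\in[1,5/4]$ gives the gadget $g_b=g_{s,(|b|/n)\varphi}$ signal $\beta\ge c_1^n$.*

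The proof is in Section 7. The leakage of this gadget decays faster than any exponential in $n$.

**Lemma 14.** *For a Gaussian sampler with overhead $T$ at sensitivity $G\le1$, this gadget has leakage $\gamma\le4e^{4r^4T}r^{-n}$ for every $r\ge2$.*

*Proof.* Fix a block and the other strings. For $\lambda\in[-1,1]$, put $g_{s,\lambda\varphi}$ in the chosen block, and let $\ell(\lambda)$ be the likelihood ratio against $\lambda=0$. These potentials lie in $\mathcal F_{d,2}$ and are within distance 1 of the one with $\lambda=0$.

Along a fixed transcript, the mean of each Gaussian round is affine in $\lambda$, and its covariance does not depend on $\lambda$. Hence
$$\ell(\lambda)=\exp(\lambda U+\lambda^2V),$$
where $U$ and $V$ are real functions of the transcript. This extends to an entire function of $\lambda$. Since $|U|+|V|=\max_\pm|\ln\ell(\pm1)|$, every complex $z$ with $|z|\le r$ satisfies
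$$|\ell(z)|\le B:=\sum_\pm\Big(\ell(\pm1)^{r^2}+\ell(\pm1)^{-r^2}\Big).$$
Lemma 11 gives $\mathbb E_0B\le4e^{4r^4T}$.

By Cauchy's estimate, $|\ell^{(n)}|\le n!B/(r-1)^n$ on $[0,1]$. The parity average is an $n$th finite difference with spacing $1/n$, so
$$|\mathbb E_b\chi(b)\ell_b|=2^{-n}\Big|\sum_{j=0}^n(-1)^j\binom nj\ell(j/n)\Big|\le\frac{n!\,B}{(2n)^n(r-1)^n}\le Br^{-n}.$$
Taking expectations proves the lemma. ∎

*Proof of Theorem 1.* Take $r=64e/c_1$ and $n=\lceil4r^4T\rceil+1$. Lemmas 13 and 14 give
$$\gamma\le4(e/r)^n=4(c_1/64)^n\le\beta/16.$$
By Lemma 12, $\Lambda\le\ln128+3n\ln(1/c_1)=O(T+1)$. As $\Lambda$ is large, $T=\Omega(\Lambda)$.

For the upper bound, take any $\eta\le\varepsilon^2/(8dL^2)$ and run (1) for $\lceil\eta^{-1}\ln(d\ln L/\varepsilon^2)\rceil$ steps. Fact 10 and Pinsker's inequality give accuracy $\varepsilon$. Each step has price $\eta/2$, so Fact 8 gives the stated overhead. ∎

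*Proof of Corollary 4.* An algorithm that makes at most $N$ queries becomes a Gaussian transparent sampler when its coins and oracle answers are published. Its overhead is $N/\sigma^2$, so Theorem 1 applies.

If it makes at most $N$ queries in expectation on every input, halt it when it attempts to exceed $4N$. This adds at most $1/4$ to its error, and we apply the first bound with $\varepsilon=1/2$. For tightness, run (1) as above with $\eta=2/\sigma^2$. ∎

## 5 Allowing Arbitrary Mechanisms

A general mechanism can clip or round its input, so its likelihood need not be analytic. We use locality instead.

Call a gadget *local* if $\mathbb R^k$ has a measurable partition $E_1,\dots,E_n$ such that the oracle's answer for $g_b$ at a point of $E_j$ depends on $b$ only through $b_j$. The answer is the gradient in Theorem 2(a), and the value together with the gradient in Theorem 2(b).

**Lemma 15.** *Consider a local gadget with $\operatorname{dist}(g_b,g_0)\le\Delta$ for all $b$ and signal $\beta\ge\vartheta^n$, where $0<\vartheta\le1$. If*
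$$\Lambda>\ln(128k)+3n\ln(1/\vartheta),\tag{4}$$
*then every $\varepsilon$-accurate transparent sampler has overhead $T\ge2^{-15}n\vartheta^2/\Delta^2$ at every sensitivity $G\le\Delta$.*

*Proof.* Fix a block $i$ and the other strings. The ratio $\ell_b$ is the product of the likelihood ratios of the individual rounds. A round with $x_t^i\in E_j$ contributes a factor that depends on $b$ only through $b_j$, and that equals 1 when $b_j=0$. Grouping the rounds by $j$ gives
$$\ell_b=\prod_{j=1}^n\rho_j^{\,b_j},\qquad\mathbb E_b\chi(b)\ell_b=2^{-n}\prod_{j=1}^n(1-\rho_j).$$
The $\rho_j$ are functions of the transcript, and they are almost surely positive and finite by Lemma 11.

For $p\ge1$ and $\rho>0$ we have $p|1-\rho|\le\rho^p+\rho^{-p}$, by Bernoulli's inequality applied to $\rho$ or to $1/\rho$. Writing $\bar b$ for the complement of $b$, we obtain
$$|\mathbb E_b\chi(b)\ell_b|\le(2p)^{-n}\prod_{j=1}^n(\rho_j^p+\rho_j^{-p})=(2p)^{-n}\sum_b\ell_b^{\,p}\,\ell_{\bar b}^{-p}.$$
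By Cauchy–Schwarz and Lemma 11, each summand has expectation at most $e^{16p^2T\Delta^2}$. Thus
$$\gamma\le p^{-n}e^{16p^2T\Delta^2}.$$

Take $p=16e/\vartheta$. If $T<2^{-15}n\vartheta^2/\Delta^2$, then the exponent is at most $n$, so $\gamma\le(\vartheta/16)^n\le\beta/16$. Lemma 12 then contradicts (4). ∎

The next two lemmas supply local gadgets. Both are proved in Section 7.

**Lemma 16.** *There is an absolute $c_2\in(0,1)$ such that, for every $n\ge2$, some gadget with $k=1$ is local for gradients and has $\Delta=1/(3n^2)$ and $\beta\ge(c_2\Delta)^n$.*

**Lemma 17.** *There is an absolute $c_3\in(0,1)$ such that, for every $k\ge2$, some gadget with $n=2^{k-1}$ is local for values and gradients and has $\Delta=1$ and $\beta\ge(c_3/k^3)^n$.*

*Proof of Theorem 2.* For (a), use Lemma 16 with $n=\lfloor\Lambda/(7\ln\Lambda)\rfloor$ and $\vartheta=c_2\Delta$. Then $\Delta\ge\Lambda^{-2}\ge G$, and the right side of (4) is at most $\frac67\Lambda+o(\Lambda)$. Lemma 15 gives $T\ge2^{-15}c_2^2n$.

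For (b), let $n=2^{k-1}$ be the largest power of two not exceeding $\Lambda/\ln\Lambda$. Then $k\le\log_2\Lambda\le d$. Use Lemma 17 with $\vartheta=c_3/k^3$. The right side of (4) is $O(\Lambda\ln\ln\Lambda/\ln\Lambda)$, so Lemma 15 gives $T=\Omega(n/k^6)=\Omega(\Lambda/\ln^7\Lambda)$. ∎

## 6 Improving on Langevin Dynamics in Fixed Dimension

In this section, $c,C>0$ and the constants in $O(\cdot)$ may depend on $d$ and $L$. For every sufficiently large integer $n$, we build a sampler with total price $O(n)$ and error at most $n^{-cn}$. Theorem 3 then follows from Fact 8 with $n=\lceil C\Lambda/\ln\Lambda\rceil$.

Let $\mathcal B$ be the ball of radius $n$ about the origin, and set
$$Z(f)=\int_{\mathcal B}e^{-f},\qquad\bar R=\frac{e^{-f}\mathbf 1_{\mathcal B}}{Z(f)},\qquad r(x)=1+\|x\|^2.$$
Since $\frac12\|x\|^2\le f(x)\le\frac L2\|x\|^2$, we have $c\le Z(f)\le C$, and $\bar R$ is within total variation $Ce^{-n^2/4}$ of $R_f$. Let $q$ be the density of $N(0,2I_d)$.

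Our basic operation is a *probe*. Its public parameters are a point $x$, a reference $f_*\in\mathcal F_{d,L}$, an interval $[y_-,y_+]$ and a margin $\delta>0$. It proceeds as follows.

1. Draw $t$ uniformly from $[0,1]$ using public coins, and query at $tx$.
2. Let $y$ be $\langle x,\nabla f_*(tx)-\nabla f(tx)\rangle/r(x)$, clipped to $[y_-,y_+]$.
3. Publish a random $\xi\in\{y_--\delta,\ y_++\delta\}$ with mean $y$.

Both log-probabilities are $1/\delta$-Lipschitz in $y$, and $\|x\|/r(x)\le r(x)^{-1/2}$. So a probe has price $1/(\delta^2r(x))$. If clipping never occurs, then $\mathbb E\xi=(f_*(x)-f(x))/r(x)$.

We estimate the numerator and the inverse denominator of $\bar R$ separately.

**Lemma 18.** *For any public $x$, one can produce at price $16n$ a variable $\hat E(x)$ that always satisfies*
$$e^{-Cr(x)}\le\hat E(x)\le e^{1/4-\|x\|^2/4},$$
*and has $|e^{f(x)}\mathbb E\hat E(x)-1|\le n^{-cn}$.*

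*Proof.* Write $r=r(x)$. Make $\lfloor nr\rfloor$ independent probes at $x$ with reference $\frac12\|\cdot\|^2$, interval $[-L,0]$ and margin $1/4$. No clipping occurs, and the total price is at most $16n$. Set
$$\hat E(x)=e^{-\|x\|^2/2-(L+1/4)r}\sum_{j=0}^{\lfloor nr\rfloor}\frac{r^j}{j!}\prod_{i=1}^j\big(\xi_i+L+\tfrac14\big).$$
Each factor in the product lies in $[0,L+\frac12]$, which gives both deterministic bounds.

Let $\nu=\frac12\|x\|^2-f(x)+(L+\frac14)r$, so that $0\le\nu\le(L+1)r$. By independence,
$$\mathbb E\hat E(x)=e^{-f(x)}\Pr[\mathrm{Poisson}(\nu)\le nr].$$
The complementary probability is at most $(e(L+1)/n)^{nr}\le n^{-cn}$. ∎

**Lemma 19.** *One can produce at price $O(n)$ a variable $V$ that always lies in $[c,C]$ and has $|\mathbb EV-1/Z(f)|\le n^{-cn}$.*

We first finish the construction, and then prove Lemma 19.

*Proof of Theorem 3.* Let $u$ be the uniform density on the unit ball. A *trial* draws $X\sim q$ and rejects if $X\notin\mathcal B$. Otherwise it computes $\hat E(X)$ and an independent $V$, and accepts with probability
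$$\frac{\hat E(X)V-c_*u(X)}{C_*q(X)}.$$
By Lemmas 18 and 19, this always lies in $[0,1]$ for a small enough constant $c_*\in(0,1)$ and a large enough constant $C_*\ge1$. We also take $c_*$ small enough that $\bar R\ge c_*u$ for every $f$.

The subprobability density of the accepted point is within $O(n^{-cn})$ in $L^1$ of $(\bar R-c_*u)/C_*$. This ideal density has mass $(1-c_*)/C_*$, which does not depend on $f$.

Run $J$ independent trials, where the constant $J$ is chosen so that
$$\rho:=\big(1-(1-c_*)/C_*\big)^J\le c_*.$$
If some trial accepts, output the first accepted point with probability $(1-c_*)/(1-\rho)$. In all other cases, output a sample from $u$.

With ideal trials, the output density would be $(\bar R-c_*u)+c_*u=\bar R$. The actual error is therefore $O(Jn^{-cn}+e^{-n^2/4})$, and the total price is $O(Jn)$. ∎

### 6.1 Proof of Lemma 19

**A rough description of $f$.** Let $h=n^{-1/(3d+7)}$. By covering dyadic shells, choose a net of $O(h^{-d}\ln n)$ points such that every $x\in\mathcal B$ is within $h(1+\|x\|)$ of the net. The *readings* of $f$ are the $K=O(h^{-d}\ln n)$ numbers
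$$\partial_if(x')/(1+\|x'\|)\in[-L,L],$$
where $x'$ is a net point and $1\le i\le d$.

Use the alphabet $h\mathbb Z\cap[-L-1,L+1]$, which has size $S=O(1/h)$. Call a word $a$ of length $K$ *good for $f$* if each entry is within $h$ of the corresponding reading. For each $a$, fix some $f_a\in\mathcal F_{d,L}$ for which $a$ is good, or an arbitrary $f_a\in\mathcal F_{d,L}$ if there is none. When $a$ is good for $f$, smoothness gives
$$\|\nabla f(x)-\nabla f_a(x)\|\le Ch(1+\|x\|),\qquad|f(x)-f_a(x)|\le Ch\,r(x)\qquad(x\in\mathcal B).\tag{5}$$

**Cancelling the bad words.** We spend one round on each reading. The mechanism privately rounds reading $j$ to one of its two neighboring symbols without bias. Call the law of this symbol $p_j$. With probability $1-\theta$, where $\theta=h/K$, it publishes the rounded symbol. Otherwise it publishes a uniform symbol.

Each message probability is at least $\theta/S$ and is $1/h$-Lipschitz in the gradient. The total price is therefore at most
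$$K\Big(\frac S{\theta h}\Big)^2=O(h^{-3d-6}\ln^3n)=O(n).$$

From the published symbols $Y_j$, form the weights
$$\omega(a)=\prod_{j=1}^K\frac{\mathbf 1\{Y_j=a_j\}-\theta/S}{1-\theta}.$$
Their expectations are $\mathbb E\omega(a)=\prod_jp_j(a_j)$. These form a probability distribution supported entirely on good words. Moreover,
$$\sum_a\omega(a)=1,\qquad\sum_a|\omega(a)|\le\Big(\frac{1+\theta}{1-\theta}\Big)^K=1+O(h).$$
We can thus write $\omega=(1+\lambda)\omega^+-\lambda\omega^-$, where $\omega^\pm$ are probability distributions and $0\le\lambda\le Ch$.

**Expanding around one word.** Fix $a$. For $j\ge1$, draw $X\sim q$ and make $j$ probes at $X$ with reference $f_a$, interval $[-\delta,\delta]$ and margin $\delta$. Set
$$\hat m_j=\mathbf 1_{\mathcal B}(X)\,\frac{e^{-f_a(X)}}{Z(f_a)q(X)}\,\frac{r(X)^j}{j!}\,\xi_1\cdots\xi_j.$$
Since $e^{-f_a}/q\le Ce^{-r/4}$ and $r^j/j!\le4^je^{r/4}$, we have $|\hat m_j|\le C(8\delta)^j$. Fix the constant $\delta$ so that $|\hat m_j|\le4^{-j}$ for all $j\ge1$.

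If $a$ is good, then (5) shows that for large $n$ there is no clipping when $X\in\mathcal B$. In that case
$$\mathbb E\hat m_j=m_j:=\frac1{Z(f_a)}\int_{\mathcal B}e^{-f_a}\frac{(f_a-f)^j}{j!},\qquad|m_j|\le(Ch)^j.$$
As $Z(f)=Z(f_a)(1+\sum_{j\ge1}m_j)$, we get the absolutely convergent expansion
$$\frac1{Z(f)}=\frac1{Z(f_a)}\Big(1+\sum_{D\ge1}\ \sum_{j_1+\dots+j_l=D}\ \prod_{i=1}^l(-m_{j_i})\Big).\tag{6}$$
The inner sum runs over the $2^{D-1}$ ways to write $D$ as an ordered sum of positive integers.

Now, for any word $a$, draw $D\ge1$ with probability $2^{-D}$ and then draw one such ordered sum uniformly. Using independent estimators $\hat m_{j_i}$, define
$$U_a=\frac1{Z(f_a)}\Big(1+\mathbf 1\{D\le n\}\,\frac{4^D}2\prod_{i=1}^l(-\hat m_{j_i})\Big).$$
No probes are made when $D>n$, so the price is at most $n/\delta^2$. Whether or not $a$ is good, $Z(f_a)U_a\in[\frac12,\frac32]$. If $a$ is good, then $\mathbb EU_a$ is (6) truncated at $D=n$, and hence
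$$|\mathbb EU_a-1/Z(f)|\le C\sum_{D>n}(2Ch)^D\le n^{-cn}.$$

**Combining the pieces.** Draw $a^\pm\sim\omega^\pm$ and, with fresh probes, set
$$V=(1+\lambda)U_{a^+}-\lambda U_{a^-}.$$
The total price is $O(n)$. Since $\lambda\le Ch$, we have $V\in[c,C]$ for large $n$. Finally, $\mathbb EV=\sum_a\mathbb E\omega(a)\,\mathbb EU_a$ is an average over good words only, so it is within $n^{-cn}$ of $1/Z(f)$. ∎

## 7 Proofs of the Bounds on Signal

Constants are again absolute. For a potential of the form (3) with $\varphi\ge0$,
$$R_{g_{s,\varphi}}(A)=\frac s{s+W},\qquad W=\int_0^\infty e^{-3x^2/4+\varphi(x)}\,dx\in\big[\sqrt{\pi/3},\sqrt{\pi/2}\big]\subset[1,3/2].$$
The freedom to choose $s$ lets us replace $s/(s+W)$ by a more convenient rational function.

**Lemma 20.** *Let $s_l=1+l/(4n)$ for $0\le l\le n$, let $w_1,\dots,w_n\in[1,3/2]$, and put*
$$\Psi(w)=\frac{\prod_{j=1}^n(w-w_j)}{\prod_{l=0}^n(w+s_l)}.$$
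*For any $W:\{0,1\}^n\to[1,3/2]$, there is an $l$ with*
$$\Big|\mathbb E_b\,\chi(b)\frac{s_l}{s_l+W(b)}\Big|\ge66^{-n}\,\big|\mathbb E_b\,\chi(b)\Psi(W(b))\big|.$$

*Proof.* By partial fractions, $\Psi(w)=\sum_la_l/(w+s_l)$, where
$$|a_l|=\frac{\prod_j(s_l+w_j)}{\prod_{l'\ne l}|s_{l'}-s_l|}\le\frac{3^n(4n)^n}{l!\,(n-l)!}.$$
Thus $\sum_l|a_l|\le(24n)^n/n!\le66^n$. The claim follows from the triangle inequality and $s_l\ge1$. ∎

### 7.1 Proof of Lemma 13

Let $W_\lambda=\int_0^\infty e^{-3x^2/4+\lambda\varphi(x)}dx$. On $[0,1]$, its derivative in $\lambda$ is at least $c_0:=\int_0^\infty\varphi(x)e^{-3x^2/4}dx>0$.

Apply Lemma 20 with $W(b)=W_{|b|/n}$ and $w_j=W_{(j-1)/n}$. Then $\Psi(W(b))=0$ unless every bit of $b$ is 1. In that case
$$\Psi(W_1)\ge3^{-n-1}\,n!\,(c_0/n)^n\ge3^{-n-1}(c_0/e)^n.$$
So some $s$ gives $\beta\ge132^{-n}3^{-n-1}(c_0/e)^n\ge c_1^n$. ∎

### 7.2 Proof of Lemma 16

Let $\Delta=1/(3n^2)$ and $I_j=[(j-1)/n,\,j/n]$. Define $\varphi_j$ by $\varphi_j(0)=0$, with $\varphi_j'$ the symmetric tent of height $\Delta$ on $I_j$ and zero elsewhere. The slopes of the tent have magnitude $2n\Delta\le1/2$. Hence
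$$g_b=g_{s,\sum_jb_j\varphi_j}$$
is a gadget. It is local for gradients, and $\operatorname{dist}(g_b,g_0)\le\Delta$. Also $0\le\varphi_j\le\Delta/(2n)$, with equality on the right for $x\ge1$.

For $t\in[0,1]^n$, let
$$W(t)=\int_0^\infty\exp\Big(-\tfrac34x^2+\sum_jt_j\varphi_j(x)\Big)dx,\qquad w_0=W(0)=\sqrt{\pi/3}.$$
All partial derivatives of $W$, of every order, are nonnegative. In addition,
$$\partial_jW\ge c'\Delta/n,\qquad w_0\le W\le w_0e^{\Delta/2}\le w_0+\Delta,$$
where $c'=\frac12\int_1^\infty e^{-3x^2/4}dx$.

In Lemma 20 take every $w_j=w_0$, so that $\Psi(w)=(w-w_0)^nQ(w)$ with $Q(w)=\prod_l(w+s_l)^{-1}$. Consider $w\in[w_0,w_0+\Delta]$. Each $w+s_l$ lies in $[2,3]$. Thus $Q\ge3^{-n-1}$, and for $j\le n$,
$$|Q^{(j)}|\le2^{-j}(n+1)\cdots(n+j)\,Q\le n^jQ.$$
Leibniz's rule and $n^2\Delta=1/3$ now give
$$\Psi^{(n)}(w)=\sum_{j=0}^n\binom nj\frac{n!}{j!}(w-w_0)^jQ^{(j)}(w)\ge n!\,Q(w)\Big(1-\sum_{j\ge1}(n^2\Delta)^j\Big)\ge\frac{n!}{2\cdot3^{n+1}}.$$
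The lower derivatives of $\Psi$ vanish at $w_0$, so they too are nonnegative on this interval.

Every term in the chain rule expansion of $\partial_1\cdots\partial_n\Psi(W(t))$ is therefore nonnegative. Keeping only the term $\Psi^{(n)}(W)\prod_j\partial_jW$, we obtain
$$2^n\,|\mathbb E_b\chi(b)\Psi(W(b))|=\int_{[0,1]^n}\partial_1\cdots\partial_n\Psi(W(t))\,dt\ge\frac{n!}{2\cdot3^{n+1}}\Big(\frac{c'\Delta}n\Big)^n.$$
Lemma 20 and $n!\ge(n/e)^n$ give $\beta\ge(c_2\Delta)^n$ for some $s$. ∎

### 7.3 Proof of Lemma 17

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Index the $n=2^{k-1}$ bits by the sign vectors $v\in\{\pm1\}^k$ with $v_1=1$. Define
$$\varphi_v(x)=a\prod_{i=1}^k\psi(kv_ix_i),\qquad g_b(x)=\tfrac34\|x\|^2-\sum_vb_v\varphi_v(x),\qquad A=\{x_1<0\}.$$
The first and second partial derivatives of $\varphi_v$ are $O(ak)$ and $O(ak^2)$. Take $a\le1$ to be a small constant multiple of $k^{-3}$, so that $\|\nabla\varphi_v\|\le1$ and $\|\nabla^2\varphi_v\|_{\mathrm{op}}\le1/2$.

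The supports of the $\varphi_v$ lie in distinct open orthants. Hence $g_b\in\mathcal F_{k,2}$, we may take $\Delta=1$, and the gadget is local for values and gradients.

Let $w=\mathbb E[e^{\varphi_v(X)}-1]$ for $X\sim N(0,\frac23I_k)$. By symmetry, $w$ does not depend on $v$, and
$$R_{g_b}(A)=\frac1{2(1+w|b|)}.$$
Each coordinate of $X$ has density at most $1/2$, so
$$\frac a{8n}\le a\Big(\frac12-\frac1{2k}\Big)^k\le w\le(e^a-1)2^{-k}\le\frac1n.$$
The $n$th finite difference of $j\mapsto1/(1+wj)$ has a closed form, which gives
$$\beta=\frac1{2^{n+1}}\cdot\frac{n!\,w^n}{\prod_{j=1}^n(1+jw)}\ge\frac1{2^{2n+1}}\Big(\frac a{8e}\Big)^n\ge(c_3/k^3)^n.\qquad∎$$

## 8 Discussion and Open Questions

For Gaussian noise, the mixing time of Langevin dynamics gives the optimal privacy overhead up to a constant. For general mechanisms, our bounds match only in fixed dimension and at small sensitivity. The sampler of Theorem 3 reads $f$ on a net whose size is exponential in $d$, and we do not know whether any sampler achieves overhead $o(\ln d)$ at constant accuracy. That sampler also makes no attempt at computational efficiency.

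Our lower bounds are for concentrated differential privacy. We have not determined the optimal overhead under approximate differential privacy, which can disregard rare transcripts.

Finally, transparency and a fully hidden chain are two extremes. One could instead let each mechanism make a limited number of hidden queries before it publishes. How many are needed to bring the overhead down to a constant?
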